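\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hmargin=1.25in,vmargin=1.25in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\title{Adaptive Estimation under Approximate Sparsity:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For orthogonal series density estimation on $[0,1]$, \citet{zhang} proposed a hard-thresholding rule with a data-driven threshold, and stated that its risk over the approximate sparsity class of order $k$ is $O((\log^2 n/n)^{(2k-1)/(2k)})$. We give a short proof whose only concentration tool is Markov's inequality, applied to one exponential moment. The estimator is unchanged, and three of the original hypotheses are dropped. The rate requires the cutoff $J=n^p$ to satisfy $p\ge 1/(2k)$. The original proof uses this without stating it, and we show that it is necessary. We also derive the entropy and the minimax rate of the class directly.
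\end{abstract}

\noindent\textbf{JEL classification codes:} C13; C14

\section{Introduction}

Orthogonal series estimators of a density go back to \citet{cencov}. Given an orthonormal basis $\{\phi_j\}$ of $L^2[0,1]$ and i.i.d.\ observations $X_1,\dots,X_n$ with density $f=\sum_j\theta_j\phi_j$, each coefficient $\theta_j=E[\phi_j(X_1)]$ can be estimated by a sample mean $\hat\theta_j$. Hard thresholding computes a large number $J$ of these means and retains those that reach a level $\lambda$:
\[
\tilde f_J=\sum_{j\le J,\ |\hat\theta_j|\ge\lambda}\hat\theta_j\phi_j .
\]
Such rules adapt to unknown smoothness at a logarithmic cost; see \citet{dj} and \citet{djkp}.

Building on \citet{bcchk}, \citet{zhang} takes $\lambda$ proportional to the largest of the $J$ sample standard deviations. The main theorem of that paper (Theorem 4.2 there) bounds the mean integrated squared error (MISE) of the resulting estimator over the approximate sparsity class by a multiple of
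\[
r_n:=\left(\frac{\log^2 n}{n}\right)^{\frac{2k-1}{2k}} .
\]
Its proof combines two applications of Talagrand's inequality, a lower-tail Bernstein inequality, two maximal inequalities, the Marcinkiewicz--Zygmund inequality, and a count of the selected indices.

We prove the theorem without any of these. The point is that the rescaled square $\phi_j^2/\|\phi_j\|_\infty$ is dominated pointwise by $|\phi_j|$. One exponential moment bound therefore covers both functions, and gives a single event on which the noise is small and $\lambda$ is bounded above and below. On that event the loss is bounded deterministically. The complement is so unlikely that a trivial bound suffices there. We never estimate the expectation of a maximum, a moment of $\lambda$, or the number of selected terms.

We know of no other proof of Zhang's theorem, but there are close relatives for other estimators, and we borrow from them. The closest is \citet[Theorem 3.1]{alquier}, who treats soft thresholding under a tail-sum condition. The plan of comparing with a truncated series on a good event, and bounding the loss crudely elsewhere, is already there. Alquier's threshold contains a known bound on $f$, and his good event is obtained by symmetrization and a lemma of Panchenko. \citet{rrt} and \citet[Theorem 1]{blr} analyze thresholds built from sample variances by means of sharp Bernstein-type inequalities, and the latter bound their thresholds on both sides. All of these thresholds have a positive deterministic part, whereas Zhang's has none and must be shown not to collapse. The coordinatewise inequality that we use for hard thresholding is standard; see the proof of Theorem 2.11 in \citet{rh}. So is the exponential moment method \citep[Chapter 2]{blm}. Our contribution is the reduction of the whole proof to one such estimate, the removal of hypotheses, and the following correction.

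The original statement allows $J=n^p$ with any $p>0$. For every such $p$ we prove the bound $O(r_n+J^{1-2k})$, which is the claimed $O(r_n)$ when $p\ge1/(2k)$. For smaller $p$ the claim is false, as Proposition \ref{prop:cutoff} shows.

Section 2 recalls the class. Section 3 records its entropy and minimax rate, which serve as a benchmark and are not used afterwards. Section 4 states the main theorem and specializes it to the cosine basis, and Section 5 concludes. Proofs are in the appendix. The whole proof of the main theorem consists of Appendices \ref{app:event} and \ref{app:main} and Lemma \ref{lm:floor}.

\section{The Approximate Sparsity Class}

Fix an orthonormal basis $\Phi=\{\phi_j\}_{j\ge1}$ of $L^2([0,1],\mu)$. We write $\|\cdot\|$ for the norm of this space and $\theta_j$ for the coefficients of a function $f$. As in \citet{zhang}, whenever densities are discussed, $\mu$ is Lebesgue measure and $\phi_1=1$. In regression, $\mu$ is the known law of the regressor.

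\begin{definition}[\citealp{zhang}]
Let $k>1/2$ and $A,C>0$, and let $\theta_{(j)}$ denote the $j$-th largest coefficient in absolute value. The approximate sparsity class $\Theta_k=\Theta_k(\Phi,A,C)$ consists of the functions satisfying
\begin{align}
|\theta_{(j)}|&\le Aj^{-k}&&\text{for all }j\ge1,\label{eq:order}\\
\sum_{j>m}\theta_j^2&\le Cm^{1-2k}&&\text{for all }m\ge1.\label{eq:tail}
\end{align}
The set of probability densities in $\Theta_k$ is denoted by $\tilde\Theta_k$.
\end{definition}

Every density has $\theta_1=1$, so $\tilde\Theta_k$ is empty if $A<1$. We assume $A\ge1$ whenever $\tilde\Theta_k$ appears. The main theorem will hold on a class that ignores \eqref{eq:order}.

\begin{definition}
For $B\ge1$, let $\mathcal D_k(B,C)$ be the set of densities $f\le B$ that satisfy \eqref{eq:tail}.
\end{definition}

We write $a\asymp b$ if $a/b$ stays between two positive constants in the limit considered. The entropy $M_2(\epsilon,\mathcal F)$ is the logarithm of the largest size of a subset of $\mathcal F$ whose pairwise distances exceed $\epsilon$.

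\section{Entropy and Minimax Rate}

The two results of this section are Theorem 3.1, Corollary 3.1 and Theorem 3.2 of \citet{zhang}.

\begin{theorem}\label{thm:entropy}
As $\epsilon\to0$, $M_2(\epsilon,\Theta_k)\asymp\epsilon^{-2/(2k-1)}$. If $\Theta_k$ is uniformly bounded, the same holds for $\tilde\Theta_k$.
\end{theorem}

\begin{theorem}\label{thm:minimax}
Let $\Theta_k$ be uniformly bounded. Then
\[
\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2\asymp n^{-\frac{2k-1}{2k}}
\]
for $n$ i.i.d.\ observations from either of the following models:
\begin{itemize}
\item[(i)] $\mathcal F=\Theta_k$, and we observe $(X,Y)$, where $X\sim\mu$ and $Y=f(X)+\varepsilon$ with $\varepsilon\sim N(0,\tau^2)$ independent of $X$, $\tau>0$;
\item[(ii)] $\mathcal F=\tilde\Theta_k$, and we observe $X$ with density $f$.
\end{itemize}
\end{theorem}

Zhang obtains the entropy from a theorem of \citet{lorentz} and a volume estimate, and converts it into a rate through \citet{yb}. The proofs in Appendix A avoid both citations. Both lower bounds come from one hypercube, by the classical arguments of Gilbert--Varshamov and Assouad \citep[see][Chapter 2]{tsybakov}. Both upper bounds come from truncating the series.

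\section{The Adaptive Density Estimator}

\subsection{Preliminaries}

For a function $g$, write $Pg=E_f[g(X_1)]$ and $P_ng=n^{-1}\sum_{i=1}^ng(X_i)$. Put
\[
\hat\theta_j=P_n\phi_j,\qquad \sigma_j^2=P\phi_j^2-\theta_j^2,\qquad
\hat\sigma_j^2=P_n\phi_j^2-\hat\theta_j^2,\qquad b_j=\|\phi_j\|_\infty .
\]
With $F$ the standard normal distribution function, Zhang's threshold is
\begin{equation}\label{eq:lambda}
\lambda=t_n\max_{j\le J}\hat\sigma_j,\qquad
t_n=\sqrt{\frac{\log J}{n}}\;F^{-1}\!\left(1-\frac{1}{4J\sqrt{\pi\log J}}\right).
\end{equation}
The constant term is always retained. Thus $\tilde f_J=\sum_{j\le J}\tilde\theta_j\phi_j$, where $\tilde\theta_1=1$ and $\tilde\theta_j=\hat\theta_j\mathbf 1\{|\hat\theta_j|\ge\lambda\}$ for $2\le j\le J$.

\begin{definition}\label{def:palg}
The estimator $\hat f^*$ is the limit obtained by starting from $\tilde f_J$ and alternating the maps
\[
g\mapsto\max\{g,0\}\qquad\text{and}\qquad g\mapsto g-\Big(\int g\,d\mu-1\Big).
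\]
\end{definition}

This is the P-algorithm of \citet{gajek}, who shows that the iterates converge in $L^2$ to a density. We need that fact only for $\hat f^*$ to be defined.

\subsection{Main results}

We keep parts (ii) and (iii) of the regularity condition in \citet{zhang}. Both concern choices made by the statistician.

\begin{condition}\label{cond}
$J=\lceil n^p\rceil$ for some $p>0$, and $\max_{j\le J}b_j^2\le n/\log n$ for all large $n$.
\end{condition}

Since $\log(1-F(x))\sim-x^2/2$ as $x\to\infty$, the quantile in \eqref{eq:lambda} is asymptotic to $\sqrt{2\log J}$. Hence
\begin{equation}\label{eq:tn}
t_n\asymp\frac{\log n}{\sqrt n},
\end{equation}
and this is all we use about $t_n$. The first result places $\lambda$ between the noise and a deterministic level.

\begin{theorem}\label{thm:event}
Assume Condition \ref{cond}, and let $B\ge1$ and $\gamma>0$. There are constants $c$ and $n^*$ such that, for all $n\ge n^*$ and all densities $f\le B$, the event
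\[
G_n=\Big\{\,2\max_{j\le J}|\hat\theta_j-\theta_j|\ \le\ \lambda\ \le\ \frac{c\log n}{\sqrt n}\,\Big\}
\]
has probability at least $1-n^{-\gamma}$.
\end{theorem}

With $\gamma=3$ this gives the conclusion of Zhang's Theorem 4.1, whose proof also uses a bound on $f$. The main theorem follows from it.

\begin{theorem}\label{thm:main}
Assume Condition \ref{cond}, and let $k>1/2$, $B\ge1$ and $C>0$. Then
\[
\sup_{f\in\mathcal D_k(B,C)}E_f\|\hat f^*-f\|^2=O\big(r_n+J^{1-2k}\big).
\]
In particular, if $p\ge1/(2k)$, then
\[
\sup_{f\in\tilde\Theta_k,\ f\le B}E_f\|\hat f^*-f\|^2
=O\left(\Big(\frac{\log^2n}{n}\Big)^{\frac{2k-1}{2k}}\right).
\]
\end{theorem}

Three hypotheses of the original theorem are not needed. One is the decay condition \eqref{eq:order}. Another is part (iv) of Zhang's condition, which ties $J$ to the failure probability of the threshold. It disappears because $\gamma$ is arbitrary in Theorem \ref{thm:event}. The third is part (i), which asks that $\sigma_j^2\ge1$ for all $j\le J$. As $\sigma_1=0$, this has to be read as applying to $j\ge2$. Our proof needs just one of the first few variances to be bounded away from zero, and Lemma \ref{lm:floor} shows that this is automatic. A reader who keeps part (i) can use $j=2$ and skip the lemma.

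\subsection{Example: the cosine basis}

Let $\phi_1=1$ and $\phi_j(x)=\sqrt2\cos(\pi(j-1)x)$ for $j\ge2$. Here every $p>0$ is allowed by Condition \ref{cond}, and $p=1$ gives the rate $r_n$ for all $k>1/2$ at once. If $f$ has a bounded second derivative, two integrations by parts give $\theta_j=O(j^{-2})$. So $f\in\mathcal D_2(B,C)$ for some $B$ and $C$, and Theorem \ref{thm:main} yields the following.

\begin{corollary}
For the cosine basis, $p\ge1/4$, and a density $f$ with bounded second derivative, $E_f\|\hat f^*-f\|^2=O((\log^2n/n)^{3/4})$.
\end{corollary}

The same basis shows that the term $J^{1-2k}$ cannot be removed.

\begin{proposition}\label{prop:cutoff}
Take the cosine basis, and let $k>1/2$, $A\ge1$, $C>0$ and $B>1$. There is $f\in\tilde\Theta_k$ with $1/2\le f\le B$ and $\sigma_j^2\ge1$ for all $j\ge2$ such that, for every $p>0$,
\[
\liminf_{n\to\infty}J^{2k-1}E_f\|\hat f^*-f\|^2>0 .
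\]
Hence the MISE at $f$ is not $O(r_n)$ when $p<1/(2k)$.
\end{proposition}

For these $p$, part (iv) of Zhang's condition holds as well, since its left side is $O(1/n)$. The restriction on $p$ enters the original proof in its Step 3, where a truncation point $m\le J$ is optimized as though it were unconstrained.

\section{Concluding Remarks}

The threshold \eqref{eq:lambda} exceeds the noise level $\sqrt{\log n/n}$ by a factor of order $\sqrt{\log n}$. This margin absorbs every constant in the concentration step, which is why a crude exponential bound is enough. It also accounts for the second logarithm in $r_n$. For a threshold without such a margin the constants matter, and one needs finer estimates such as those of \citet{rrt} and \citet{blr}.

\appendix

\section{Proofs for Section 3}

Both proofs use the same hypercube. For $m\ge1$ and $\omega\in\{-1,1\}^{\{2,\dots,m+1\}}$, let
\[
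h_\omega=a\sum_{j=2}^{m+1}\omega_j\phi_j,\qquad a=\eta m^{-k},\qquad
0<\eta\le\eta_0:=\min\{1,\,2^{-k}A,\,\sqrt C\}.
\]
Then $a\le\min\{1,A(m+1)^{-k}\}$ and $ma^2\le Cm^{1-2k}$. Hence $h_\omega\in\Theta_k$, and also $\phi_1+h_\omega\in\Theta_k$ if $A\ge1$.

For the class $\Theta_k$, take $\eta=\eta_0$ and $f_\omega=h_\omega$. For $\tilde\Theta_k$, let $B\ge1$ be a uniform bound on $\Theta_k$, and take $\eta=\eta_0/(2B)$ and $f_\omega=1+h_\omega$. In this case $2Bh_\omega\in\Theta_k$, so $|h_\omega|\le1/2$. Thus $f_\omega\ge1/2$ and $f_\omega\in\tilde\Theta_k$.

\subsection{Proof of Theorem \ref{thm:entropy}}

\emph{Lower bound.} Choose a maximal set of sign vectors with pairwise Hamming distances greater than $m/4$. The Hamming balls of radius $m/4$ around them cover the cube. By the inequality $\Pr\{\mathrm{Bin}(m,1/2)\le m/4\}\le e^{-m/8}$ of \citet{hoeffding}, at least $e^{m/8}$ balls are needed. The corresponding $f_\omega$ are more than $a\sqrt m=\eta m^{1/2-k}$ apart. Take the largest $m$ for which this is at least $\epsilon$.

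\emph{Upper bound.} Encode $f\in\Theta_k$ by $z\in\mathbb Z^m$, where $z_j$ is $m^k\theta_j$ rounded toward zero. By \eqref{eq:tail}, two functions with the same code are within $(2+2\sqrt C)m^{1/2-k}$ of each other. Take the smallest $m$ for which this is at most $\epsilon$, so that the members of an $\epsilon$-separated set have distinct codes. With $q=1/(2k)$, \eqref{eq:order} gives
\[
\sum_{j\le m}|z_j|^q\le A^q\sum_{j\le m}(m/j)^{1/2}\le2A^qm .
\]
The number of codes is therefore at most
\[
\sum_{z\in\mathbb Z^m}\exp\Big(2A^qm-\sum_{j\le m}|z_j|^q\Big)
=\Big(e^{2A^q}\sum_{u\in\mathbb Z}e^{-|u|^q}\Big)^m=e^{O(m)} .
\]
In both bounds $m\asymp\epsilon^{-2/(2k-1)}$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

Let $B$ be a uniform bound on $\Theta_k$, and set $m=\lceil n^{1/(2k)}\rceil$.

\emph{Upper bound.} For $j\le m$, estimate $\theta_j$ by the sample mean of $Y\phi_j(X)$ in model (i) and of $\phi_j(X)$ in model (ii). These means are unbiased, with variances at most $(B^2+\tau^2)/n$ and $B/n$. Estimate the other coefficients by zero. By \eqref{eq:tail} the MISE is $O(m/n+m^{1-2k})=O(n^{-(2k-1)/(2k)})$.

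\emph{Lower bound.} Let $f_+$ and $f_-$ be vertices of the hypercube that differ only in the $j$-th coefficient, so that $\|f_+-f_-\|^2=4a^2$. The Hellinger affinity $\rho$ of the two laws of one observation satisfies, in models (i) and (ii) respectively,
\[
\rho=\int e^{-(f_+-f_-)^2/(8\tau^2)}d\mu\ge1-\frac{a^2}{2\tau^2},\qquad
\rho=1-\frac12\int\frac{(f_+-f_-)^2}{(\sqrt{f_+}+\sqrt{f_-})^2}\,d\mu\ge1-a^2 .
\]
Since $a^2\le1/n$, there is a constant $c_0>0$ with $\rho^{2n}\ge c_0$ for large $n$. Let $p_\pm$ be the densities of the whole sample, and let $T$ be the $j$-th coefficient of an arbitrary estimator with finite risk. By Cauchy--Schwarz,
\[
2a\rho^n=\int\big[(T+a)-(T-a)\big]\sqrt{p_+p_-}\le\sqrt{E_-(T+a)^2}+\sqrt{E_+(T-a)^2}.
\]
So the two mean squared errors average at least $c_0a^2$. Averaging over the other signs and summing over $j$, the mean risk over the hypercube is at least $c_0ma^2\asymp n^{-(2k-1)/(2k)}$. \qed

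\section{Proofs for Section 4}

\subsection{Proof of Theorem \ref{thm:event}}\label{app:event}

Put $s=\sqrt{\log n/n}$ and $K=B+p+\gamma+1$. Throughout, $n$ is large, and how large does not depend on $f$. Condition \ref{cond} says that $sb_j\le1$ for $j\le J$.

\emph{Step 1: One exponential moment.} Let $g$ be any of the $4J$ functions
\[
\pm\phi_j,\qquad\pm\phi_j^2/b_j\qquad(j\le J).
\]
Since $|g|\le|\phi_j|$, we have $|sg|\le1$ and $Pg^2\le B\|\phi_j\|^2=B$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $Pe^{sg}\le\exp(sPg+Bs^2)$. By independence and Markov's inequality,
\[
\Pr\{P_ng-Pg>Ks\}\le e^{-Kns^2}\big(Pe^{s(g-Pg)}\big)^n\le e^{(B-K)ns^2}=n^{B-K}.
\]
So, outside an event of probability at most $4Jn^{B-K}\le n^{-\gamma}$,
\begin{equation}\label{eq:good}
|\hat\theta_j-\theta_j|\le Ks\quad\text{and}\quad|P_n\phi_j^2-P\phi_j^2|\le Ksb_j\qquad\text{for all }j\le J .
\end{equation}

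\emph{Step 2: The size of $\lambda$.} Assume \eqref{eq:good}. As $|\hat\theta_j+\theta_j|\le2b_j$, we get
\[
|\hat\sigma_j^2-\sigma_j^2|\le3Ksb_j .
\]
The right side is at most $3K$ for every $j\le J$, and it tends to zero for each fixed $j$. Every $\sigma_j^2$ is at most $B$. By Lemma \ref{lm:floor}, $\max_{j\le r}\sigma_j^2\ge v$, where $r$ and $v>0$ depend on neither $f$ nor $n$. Therefore
\[
v/2\le\max_{j\le J}\hat\sigma_j^2\le B+3K .
\]
By \eqref{eq:tn}, $\lambda$ lies between two constant multiples of $\log n/\sqrt n=s\sqrt{\log n}$. In particular $\lambda\ge2Ks$, and $G_n$ occurs. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Neither map in Definition \ref{def:palg} increases $\|g-f\|$. The first does not increase $|g-f|$ at any point, because $f\ge0$, and the second subtracts from $g-f$ its mean. So it suffices to bound the MISE of $\tilde f_J$.

Apply Theorem \ref{thm:event} with $\gamma=p+2$. On $G_n$,
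\begin{equation}\label{eq:coord}
|\tilde\theta_j-\theta_j|\le\min\{|\theta_j|,\,2\lambda\}\qquad(j\le J).
\end{equation}
Indeed, there is no error for $j=1$. If $|\hat\theta_j|\ge\lambda$, the error is at most $\lambda/2\le|\theta_j|$. Otherwise it equals $|\theta_j|\le3\lambda/2$.

Fix $1\le m\le J$. Bound the error by $2\lambda$ for $j\le m$ and by $|\theta_j|$ for all $j>m$. Parseval's identity and \eqref{eq:tail} give $\|\tilde f_J-f\|^2\le4m\lambda^2+Cm^{1-2k}$ on $G_n$. Off $G_n$, use $|\tilde\theta_j-\theta_j|\le2b_j\le2\sqrt n$ to get $\|\tilde f_J-f\|^2\le4Jn+C$. Altogether,
\[
E_f\|\hat f^*-f\|^2\le4c^2m\,\frac{\log^2n}{n}+Cm^{1-2k}+\frac{4Jn+C}{n^{p+2}} .
\]
The last term is $O(1/n)$. With $m=\min\{J,\lceil(n/\log^2n)^{1/(2k)}\rceil\}$, the right side is $O(r_n+J^{1-2k})$, uniformly in $f$. Finally, $J^{1-2k}\le r_n$ when $p\ge1/(2k)$ and $n\ge3$. \qed

\subsection{Proof of Proposition \ref{prop:cutoff}}

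Let $\beta=2^{1/2-k}<1$ and
\[
f=1+\delta\sum_{l\ge0}\beta^l\phi_{2^l+1},
\]
where $\delta>0$ satisfies $\sqrt2\,\delta/(1-\beta)\le\min\{1/2,B-1\}$ and $\delta\le\beta/\sqrt2$. Then $f$ is a density with $1/2\le f\le B$. Its reordered coefficients decay geometrically, and
\[
\sum_{j>m}\theta_j^2=\delta^2\sum_{l:\,2^l\ge m}2^{l(1-2k)}\le\frac{\delta^2m^{1-2k}}{1-\beta^2}.
\]
So $f\in\tilde\Theta_k$ once $\delta$ is small enough. For $j\ge2$ we have $\phi_j^2=1+\phi_{2j-1}/\sqrt2$, $\theta_{2j-1}=\beta\theta_j$ and $0\le\theta_j\le\delta$. Hence $\sigma_j^2=1+\theta_j(\beta/\sqrt2-\theta_j)\ge1$.

On $G_n$, \eqref{eq:coord} gives $|\tilde\theta_j|\le2|\theta_j|$, so $|\tilde f_J-1|\le2\sqrt2\,\delta/(1-\beta)\le1$. Thus $\tilde f_J$ is already a density, and $\hat f^*=\tilde f_J$ has no coefficients beyond $J$. Choose $l$ with $J\le2^l<2J$. Then on $G_n$,
\[
\|\hat f^*-f\|^2\ge\theta_{2^l+1}^2\ge\delta^2(2J)^{1-2k}.
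\]
Since $\Pr(G_n)\to1$, the claim follows. \qed

\section{An Additional Technical Result}

\begin{lemma}\label{lm:floor}
For each $B\ge1$ there are $r\in\mathbb N$ and $v>0$, depending only on $\Phi$ and $B$, such that $\max_{j\le r}\sigma_j^2\ge v$ for every density $f\le B$.
\end{lemma}

\begin{proof}
Let $X$ have density $f$, and let $\sd(g)$ be the standard deviation of $g(X)$. This is a seminorm, and $\sd(g)\le\sqrt B\,\|g\|$. Take $h(x)=x$. Since $\Pr\{|X-EX|\le1/(4B)\}\le1/2$, we have $\Var X\ge1/(32B^2)$, so $\sd(h)\ge1/(6B)$. Choose a partial sum $h_r=\sum_{j\le r}a_j\phi_j$ of the expansion of $h$ with $\sqrt B\,\|h-h_r\|\le1/(12B)$. This choice does not involve $f$. As $|a_j|\le\|h\|\le1$,
\[
\frac1{12B}\le\sd(h)-\sd(h-h_r)\le\sd(h_r)\le r\max_{j\le r}\sigma_j .
\]
Take $v=(12Br)^{-2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alquier(2008)]{alquier}
Alquier, P. (2008). Density estimation with quadratic loss: a confidence intervals method. \emph{ESAIM Probab. Stat.} 12, 438--463. Numbering as in arXiv:math/0603349.

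\bibitem[Belloni et al.(2018)]{bcchk}
Belloni, A., V. Chernozhukov, D. Chetverikov, C. Hansen and K. Kato (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

\bibitem[Bertin et al.(2011)]{blr}
Bertin, K., E. Le Pennec and V. Rivoirard (2011). Adaptive Dantzig density estimation. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 47, 43--74. Numbering as in arXiv:0905.0884.

\bibitem[Boucheron et al.(2013)]{blm}
Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[\v{C}encov(1962)]{cencov}
\v{C}encov, N. N. (1962). Evaluation of an unknown distribution density from observations. \emph{Soviet Math. Dokl.} 3, 1559--1562.

\bibitem[Donoho and Johnstone(1994)]{dj}
Donoho, D. L. and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 425--455.

\bibitem[Donoho et al.(1996)]{djkp}
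Donoho, D. L., I. M. Johnstone, G. Kerkyacharian and D. Picard (1996). Density estimation by wavelet thresholding. \emph{Ann. Statist.} 24, 508--539.

\bibitem[Gajek(1986)]{gajek}
Gajek, L. (1986). On improving density estimators which are not bona fide functions. \emph{Ann. Statist.} 14, 1612--1618.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Lorentz(1966)]{lorentz}
Lorentz, G. G. (1966). Metric entropy and approximation. \emph{Bull. Amer. Math. Soc.} 72, 903--937.

\bibitem[Reynaud-Bouret et al.(2011)]{rrt}
Reynaud-Bouret, P., V. Rivoirard and C. Tuleau-Malot (2011). Adaptive density estimation: a curse of support? \emph{J. Statist. Plann. Inference} 141, 115--139.

\bibitem[Rigollet and H\"utter(2023)]{rh}
Rigollet, P. and J.-C. H\"utter (2023). High-dimensional statistics. Lecture notes, arXiv:2310.19244.

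\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Yang and Barron(1999)]{yb}
Yang, Y. and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.

\bibitem[Zhang(2025)]{zhang}
Zhang, L. Z. (2025). Approximate sparsity class and minimax estimation. arXiv:2508.09278.

\end{thebibliography}

\end{document}
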